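# Aligning with Long Trajectories from $k$ Deterministic Experts: The Exact Sample Exponent under Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct trajectory alignment asks for a policy whose complete rollouts are expert trajectories. Over a long, noisy horizon any short list of trajectories has negligible probability, so the policy must produce expert trajectories that it has never seen. We study this task when unlabeled demonstrations come from at most $k\ge2$ deterministic Markov experts in an unknown finite environment with $N$ state-action pairs. A rollout succeeds if a single expert agrees with all of its actions.

Let $t=\lfloor\log_2k\rfloor+1$. Suppose each expert has weight at least $\alpha$ and an $\eta$ fraction of the demonstration distribution is corrupted. We give an offline algorithm that uses $N^{t/2}\log^2N\cdot\mathrm{poly}(k/\alpha\varepsilon)$ demonstrations and runs in time polynomial in the size of its data. It returns a policy that remembers at most $t$ past decisions and has expected failure probability $\varepsilon+O(k^2\eta/\alpha^5)$. For every fixed $k$ and $\eta>0$, the exponent $t/2$ is optimal among polynomial-time learners, assuming that sparse learning parity with noise (LPN) is hard. Under the same assumption, matching the experts' trajectory distribution, to a small accuracy depending only on $k$, requires exponent $0.646\log_2k-O(1)$. For large $k$, alignment therefore needs polynomially less data than any efficient form of distribution matching.

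## 1 Introduction

Demonstrations often mix several ways of doing a task. A learner that copies each state separately can begin as one demonstrator and finish as another, producing behavior that none of them would accept. Li, Liu and Yang [2025] address this with *direct trajectory alignment*, which maximizes the probability that an entire rollout lies in a given list of expert trajectories. They show that the problem is NP-hard for Markov policies. They solve it when the listed trajectories are individually likely, or when the MDP is a tree.

Two questions remain. The first concerns long horizons. If no transition has probability above $0.9$, then every policy hits a list of $M$ trajectories with probability at most $M\cdot0.9^{H-1}$. The list must be treated as a sample from a much larger set. How much data does an efficient learner need to land in that set? The second question concerns the motivation for the objective. Behavior cloning with a rich enough history-dependent class also avoids mixing demonstrators. Is alignment really easier than cloning?

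We answer both questions for a natural source of conflicting demonstrations: a pool of $k$ deterministic Markov experts whose identities were not recorded. The lower bounds rest on average-case hardness assumptions, while the algorithm is unconditional.

**Our Contributions** Let $t=\lfloor\log_2k\rfloor+1$, and let $N$ be the number of state-action pairs.

- **An algorithm for arbitrary unknown dynamics.** For fixed $k$, fixed accuracy and sufficiently small constant corruption, $\tilde O(N^{t/2})$ demonstrations suffice in polynomial time (Theorem 3 and Corollary 1). The algorithm needs no mixing, no separation between experts and no interaction. The effect of corruption does not grow with the horizon.
- **A matching lower bound for every $k$.** With any constant corruption rate, $N^{t/2-\delta}$ demonstrations do not suffice in polynomial time, under sparse LPN (Theorem 1). So two or three experts cost nearly linear data, four to seven cost $N^{3/2}$, and each further doubling costs another factor $\sqrt N$. With unlimited computation, $O(N)$ demonstrations suffice for every fixed $k$. Without corruption, the exponent is still $\Theta(\log k)$ under a conjecture on local pseudorandom generators (Theorem 2).
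- **A separation from cloning.** Under sparse LPN, matching the trajectory distribution to a small constant accuracy requires exponent $\frac32\log_5k-O(1)$, even on clean data (Theorem 4). The alignment exponent is $\frac12\log_2k+O(1)$, which is smaller for all large $k$.

**Related work**

**Imitation learning.** Log-loss cloning is statistically efficient for small realizable classes [Foster et al., 2024]. Rohatgi et al. [2025] obtain horizon-free robustness with an inefficient estimator and show that next-token objectives cannot provide it in general. The closest work in spirit is by Joshi et al. [2025], who learn to produce a correct answer without matching the demonstrator. Their learner keeps weights over a hypothesis class, which is exponentially large here. They separate the two goals statistically, by leaving the demonstrator unrestricted. Our demonstrators form a class with $O(kN)$ parameters, and our separation is computational.

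**Mixtures.** The guarantees for mixtures of Markov chains in Gupta et al. [2016], Kausik et al. [2023] and Lee et al. [2025] use identifiability, mixing or separation conditions. Kwon et al. [2022] handle reward-mixing MDPs with $k$ contexts using moments of order up to $2k-1$. The idea that $\log k$ coordinates can isolate one of $k$ objects appears in the halving algorithm [Littlestone, 1988], in partial identification [Wigderson and Yehudayoff, 2012] and in work on mixtures of subcubes [Chen and Moitra, 2019]. We use it to steer a rollout.

**Sample-computation tradeoffs.** Our lower bounds follow the approach of Daniely et al. [2013], Barak and Moitra [2016] and Daniely and Vardi [2021]. The masking in Theorems 1 and 2 is standard in secure computation [Feige et al., 1994]. Our tensor subroutine combines online matrix prediction [Hazan et al., 2012] with the Cauchy–Schwarz step and the heavy/light split used in XOR refutation [Barak and Moitra, 2016, Abascal et al., 2021]. See Foster and Risteski [2019] for the statistical setting. We prove the subroutine for completeness and do not count it as a contribution.

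## 2 Problem Formulation

Let $\mathcal X$ be a finite set of states and $\mathcal A$ a finite set of at least two actions. Put $N=|\mathcal X||\mathcal A|$. A trajectory is $\tau=(z_1,\dots,z_H)$ with $z_h=(x_h,a_h)$. The environment draws $x_h$ from an unknown distribution that may depend on all of $z_1,\dots,z_{h-1}$. For an MDP with state space $\mathcal S$, take $\mathcal X=\mathcal S$ if the experts are stationary and $\mathcal X=[H]\times\mathcal S$ otherwise. A policy $\pi$ may use the history, and $d^\pi$ denotes its trajectory law.

There are at most $k$ unknown experts $\pi_j:\mathcal X\to\mathcal A$, with weights $w_j\ge\alpha$ summing to one. The learner knows $k\ge 2$ and $\alpha$. It receives $M$ independent demonstrations from a law $D$ satisfying
$$\mathrm{TV}(D,D^*)\le\eta,\qquad D^*=\sum_jw_jd^{\pi_j}.$$

For a sequence $K$ of state-action pairs, let
$$J(K)=\{j:\pi_j(x)=a\text{ for all }(x,a)\in K\}.$$
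We apply the objective of Li et al. [2025] to the set of *all* expert trajectories:
$$\mathcal T_{\rm sel}=\{\tau:J(\tau)\neq\emptyset\},\qquad \mathrm{err}(\pi)=1-\sum_{\tau\in\mathcal T_{\rm sel}}d^\pi(\tau).$$

Small error controls every trajectory-level failure event, without any reward being specified. Indeed, if $j\in J(\tau)$ then $d^\pi(\tau)\le d^{\pi_j}(\tau)\le D^*(\tau)/\alpha$. Hence $d^\pi(E)\le\mathrm{err}(\pi)+D^*(E)/\alpha$ for every event $E$.

**Notation** Throughout, $t=\lfloor\log_2k\rfloor+1$, so $k<2^t\le2k$. A *key* is a sequence of at most $t$ state-action pairs, and $K\circ z$ is $K$ with $z$ appended. A learner is *efficient* if, for fixed $k,\alpha,\varepsilon$, both it and its output policy run in time $\mathrm{poly}(N,H)$. Expectations include the demonstrations and the learner's randomness.

## 3 Hardness of Alignment with Few Demonstrations

In both assumptions below, $\sigma\in\{0,1\}^n$ is uniform. A sample consists of a uniformly random tuple $I$ of distinct indices together with a label. The samples are *pseudorandom* if no polynomial-time algorithm distinguishes them from uniformly labeled samples with constant advantage for all large $n$.

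**Assumption 1** (Sparse LPN). *For all fixed $q\ge3$, $\nu\in(0,1/2)$ and $\delta>0$, a collection of $O(n^{q/2-\delta})$ independent samples with $|I|=q$ and label $\bigoplus_{i\in I}\sigma_i\oplus\mathrm{Ber}(\nu)$ is pseudorandom.*

This assumption goes back to Feige [2002] and Alekhnovich [2003]. See Kothari et al. [2017] and Bangachev et al. [2024] for evidence.

**Theorem 1.** *Fix $k\ge4$, $\eta\in(0,1/2)$ and $\delta>0$. Under Assumption 1, no efficient learner guarantees $\mathbb E\,\mathrm{err}\le1/3$ from $O(N^{t/2-\delta})$ demonstrations. This holds even for equally weighted experts in a known MDP with two actions and horizon $t$. For $k\in\{2,3\}$, where $t/2=1$, every learner needs $\Omega(N)$ demonstrations unconditionally.*

**Remark.** The experts hide a parity by spreading it over $t$ actions. The two-trajectory example that Li et al. use against behavior cloning is the same construction with $t=2$ and one state per step. The proof is in Appendix A.1.

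Corruption in Theorem 1 only serves to defeat Gaussian elimination. To remove it, we use a conjecture of Applebaum and Lovett [2016], with the parameters quoted by Daniely and Vardi [2021].

**Assumption 2.** *For every fixed integer $d\ge2$, a collection of $n^d$ independent samples with label $P_d(\sigma_I)$ is pseudorandom, where*
$$P_d(u)=u_1\oplus\dots\oplus u_{5d}\oplus\mathrm{MAJ}(u_{5d+1},\dots,u_{41d+1}).$$

**Theorem 2.** *Under Assumption 2, there is an absolute constant $c_0>0$ such that the following holds for every sufficiently large fixed $k$. No efficient learner guarantees $\mathbb E\,\mathrm{err}\le1/3$ from $O(N^{c_0\log k})$ demonstrations, even with $\eta=0$, equal weights and a known MDP.*

The proof is in Appendix A.2.

## 4 Alignment with Known Expert Statistics

Define two tables indexed by keys:
$$m(K)=\sum_{j\in J(K)}w_j,\qquad c(K)=\frac{|J(K)|}{k}.$$
Algorithm 1 turns any estimates $\hat m,\hat c$ with values in $[0,1]$ into a deterministic policy. We always set $\hat m(\emptyset)=1$. A fixed order on $\mathcal A$ breaks ties and supplies a default action.

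**Algorithm 1** KEY-POLICY $\pi[\hat m,\hat c]$

Start with $K=\emptyset$. At each state $x$:

1. If $|K|=t$, play the default action. Otherwise let $V=\{a:\hat m(K\circ(x,a))\ge\alpha/2\}$.
2. If $|V|\le1$, play the element of $V$, or the default action if $V$ is empty.
3. If $|V|\ge2$, the step is a *fork*. Name the first two elements of $V$ as $a,a'$ so that $\hat c(K\circ(x,a))\le\hat c(K\circ(x,a'))$. Play $a$, call $K\circ(x,a')$ the *sibling* key, and replace $K$ by $K\circ(x,a)$.

**Proposition 1.** $\mathrm{err}(\pi[m,c])=0$.

*Proof.* With exact tables, $V$ is the set of actions that the experts in $J(K)$ play at $x$. By induction, $J(K)$ is nonempty and equals the set of experts consistent with the whole history. Each fork at least halves $|J(K)|$. Since $k<2^t$, there are fewer than $t$ forks. ∎

**Remark.** The policy follows the *smaller* group whenever the remaining experts disagree. This keeps the key short at any horizon. A learner that must match the distribution does not have this freedom.

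## 5 Alignment with Unknown Expert Statistics

The tables cannot be estimated entry by entry. They have about $N^t$ entries, and even infinite data need not determine them, since experts may never visit each other's states. We instead correct the current tables wherever a demonstration exposes a mistake.

To *replay* a demonstration $\tau$, feed its states to $\pi[\hat m,\hat c]$ in order. Stop after the first step at which the policy's action differs from that of $\tau$, after the $t$-th fork, or at the end of $\tau$, whichever comes first. Record the following.

- For each fork $i=1,\dots,I$, record the new key $K_i$, its sibling $K_i'$, and the indicator $y_i$ that $\tau$ agrees with the policy at that fork. Put $K_0=\emptyset$.
- A *surprise* occurs if the replay ends in a disagreement at a step that is not a fork. In that case let $K^*$ be the current key followed by the demonstrated pair.
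- The replay is *full* if $I=t$ and $y_t=1$.

Writing $\mathbf e_K$ for the coordinate vector of a key, define
$$G=\mathbb 1\{\text{surprise}\}\,\mathbf e_{K^*}+\frac{\alpha^2}{4}\sum_{i=1}^{I}2^{-i}\big(y_i\hat m(K_{i-1})-\hat m(K_i)\big)\mathbf e_{K_i},\tag{1}$$
$$G'=\mathbb 1\{\text{full}\}\sum_{i=1}^t2^{i-1-t}\big(\mathbf e_{K_i}-\mathbf e_{K_i'}\big).\tag{2}$$
Both vectors have $\ell_1$ norm at most $2$, for every $\tau$ and every horizon. The central fact is that, on average, they point toward the true tables whenever the policy fails.

**Lemma 1.** *Let $\gamma=\alpha^5/(128k^2)$. For all $\hat m,\hat c$ as above,*
$$\mathbb E_{\tau\sim D^*}\big[\langle G,m-\hat m\rangle+\langle G',c-\hat c\rangle\big]\ge\gamma\cdot\mathrm{err}(\pi[\hat m,\hat c]).$$

Pad keys to length $t$ with a symbol $\bot$. Let $u_j(x,a)=\mathbb 1\{\pi_j(x)=a\}$ and $u_j(\bot)=1$. Then
$$m=\sum_jw_ju_j^{\otimes t},\qquad c=\frac1k\sum_ju_j^{\otimes t}.$$
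So both tables are valid choices of $U$ in the next lemma, with $n=N+1$.

**Lemma 2.** *For $n,t\ge2$ and $\rho\in(0,1)$, there are a number*
$$M=O\big(n^{t/2}\rho^{-6}(t\log n+\log(1/\rho))^2\big)$$
*and a deterministic $\mathrm{poly}(M)$-time predictor with the following property. In each round $r\le M$ it fixes $F_r:[n]^t\to[0,1]$, then receives $e_r\in[n]^t$ and $g_r\in[-1,1]$. For every such sequence,*
$$\sum_{r=1}^Mg_r\big(U(e_r)-F_r(e_r)\big)\le\rho M$$
*holds for every $[0,1]$-valued $U$ in the convex hull of the rank-one tensors with factors in $[-1,1]^n$.*

**Algorithm 2** KEY-LEARN

Start two copies of the predictor with $\rho=\gamma\varepsilon/4$. For $r=1,\dots,M$:

1. Let $\hat m_r,\hat c_r$ be their current tables. Replay the $r$-th demonstration and form $G,G'$.
2. Pick a key $K$ with probability $|G(K)|/2$ and send $(K,\operatorname{sign}G(K))$ to the first copy. With the remaining probability, send an arbitrary key with $g=0$.
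3. Do the same for $G'$ and the second copy.

Return $\hat\pi=\pi[\hat m_r,\hat c_r]$ for a uniformly random $r$.

**Theorem 3.** *Consider any finite environment, any set of at most $k$ deterministic Markov experts with weights at least $\alpha$, and any $\varepsilon\in(0,1)$. Algorithm 2 uses*
$$M=N^{t/2}\log^2N\cdot\mathrm{poly}(k/\alpha\varepsilon)$$
*demonstrations, runs in time $\mathrm{poly}(M,H)$, and satisfies*
$$\mathbb E\,\mathrm{err}(\hat\pi)\le\varepsilon+1024\,k^2\eta/\alpha^5.$$
*With unlimited computation, the same error bound holds with $M=N\cdot\mathrm{poly}(k/\alpha\varepsilon)$.*

**Corollary 1.** *For all $k\ge2$ and $\varepsilon\in(0,1)$ there are $C(k,\varepsilon)$ and $\eta_0(k,\varepsilon)>0$ with the following property. For arbitrary expert weights and $\eta\le\eta_0$, an efficient learner attains $\mathbb E\,\mathrm{err}\le\varepsilon$ from $C(k,\varepsilon)N^{t/2}\log^2N$ demonstrations.*

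**Remark.** Fix $k$, $\varepsilon\le1/3$ and $0<\eta\le\eta_0$. Under Assumption 1, Theorem 1 and Corollary 1 show that the sample exponent of efficient alignment is exactly
$$\frac{\lfloor\log_2k\rfloor+1}{2}.$$
The other factors are not optimized, and the constant in Corollary 1 is doubly exponential in $k/\varepsilon$. The proofs are in Appendices A.3–A.5.

## 6 Comparison with Behavior Cloning

Cloning, with any policy class and loss, aims to make $\mathrm{TV}(d^{\hat\pi},D^*)$ small. That goal implies alignment, because $\mathrm{err}(\hat\pi)\le\mathrm{TV}(d^{\hat\pi},D^*)$. The next theorem shows that it costs strictly more.

**Theorem 4.** *Fix an integer $\ell\ge1$ and $\delta>0$, and let $k=4\cdot5^\ell$. Under Assumption 1, no efficient learner guarantees*
$$\mathbb E\,\mathrm{TV}(d^{\hat\pi},D^*)\le17^{-\ell}/4$$
*from $O(N^{(3\ell+1)/2-\delta})$ demonstrations. This holds even with $\eta=0$, a known MDP with two actions, and expert weights that depend only on $\ell$.*

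**Remark.** For $k=500$, alignment to any fixed accuracy takes $\tilde O(N^{4.5})$ demonstrations, while distribution matching to the stated accuracy needs $N^{5-\delta}$. In general, the matching exponent is at least $\frac32\log_5k-O(1)\ge0.646\log_2k-O(1)$. The construction writes a parity of $3\ell$ bits as a *signed* sum of $5^\ell$ subcubes and balances the experts so that no prefix reveals anything about the secret. The proof is in Appendix A.6.

## 7 Conclusions and Future Work

For mixtures of deterministic Markov experts, under sparse LPN, we determined the sample exponent of efficient, corruption-tolerant trajectory alignment. We also showed that it is smaller than the exponent of distribution matching for large $k$.

Our policy uses memory, so these results do not conflict with the NP-hardness of finding an optimal Markov policy. We leave open the exact exponent at $\eta=0$, the exact exponent of distribution matching, and the cases of stochastic experts and continuous states.

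## A Technical Appendices

We use both assumptions in partite form. For samples of arity $q$, choose $q$ disjoint blocks of $\lfloor n/q\rfloor$ indices. Keep a sample only if its $h$-th index lies in block $h$ for every $h$. With high probability a constant fraction of the samples survives. After renaming the block size as $n$, the secret is a map $\sigma:[q]\times[n]\to\{0,1\}$, and each tuple $s=(s_1,\dots,s_q)$ is uniform in $[n]^q$. Write $f(s)=\bigoplus_h\sigma(h,s_h)$.

### A.1 Proof of Theorem 1

Take $H=q=t$ and $\mathcal A=\{0,1\}$. The states $s_h\in[n]$ are independent and uniform whatever the actions, so $N=2tn$. For each $b\in\{0,1\}^t$ of even parity, define the expert
$$\pi_b(h,s_h)=\sigma(h,s_h)\oplus b_h.$$
There are $2^{t-1}\le k$ experts, and we weight them equally. A trajectory lies in $\mathcal T_{\rm sel}$ exactly when $\bigoplus_ha_h=f(s)$. Under $D^*$, the actions are uniform subject to this equation.

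Obtain $D$ by flipping the last action with probability $\eta$, so that $\mathrm{TV}(D,D^*)\le\eta$. An LPN sample $(s,y)$ with noise $\eta$ yields an exact draw from $D$: use the states $s$ and uniformly random actions of parity $y$.

Run the supposed learner on such draws. Take one more sample $(s,y)$, run the output policy on the states $s$, and accept if its actions have parity $y$. With uniform labels, the acceptance probability is $1/2$. With LPN labels, it is
$$\tfrac12+(1-2\eta)\big(\tfrac12-\mathbb E\,\mathrm{err}\big)\ge\tfrac12+\tfrac{1-2\eta}{6}.$$
This contradicts Assumption 1.

For the last claim, take $H=1$, a uniform state in $[n]$, two actions and one uniformly random expert. After at most $n/4$ demonstrations, the test state is unseen with probability at least $3/4$. Hence $\mathbb E\,\mathrm{err}\ge3/8>1/3$. ∎

### A.2 Proof of Theorem 2

Let $q=41d+1$. Parity and majority have linear-size circuits, so $P_d$ has a circuit of fan-in two with $H=O(d)$ nodes. Number the nodes topologically, with the $q$ inputs first and the output last.

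The state at step $h$ consists of all earlier actions and, if $h\le q$, a fresh uniform $s_h\in[n]$. Thus $N=O(n)$ for fixed $d$. There is one expert for each $b\in\{0,1\}^H$ with $b_H=0$, and the weights are equal. At an input $h$, the expert plays $\sigma(h,s_h)\oplus b_h$. At a gate $h$ with function $g_h$ and predecessors $u,v$, it plays
$$g_h(a_u\oplus b_u,\ a_v\oplus b_v)\oplus b_h.$$
These experts are deterministic and Markov. By induction, $a_h\oplus b_h$ is the value of node $h$.

It follows that, under $D^*$, the actions $a_1,\dots,a_{H-1}$ are uniform and independent of $s$, while $a_H$ is the label of $s$. So each sample yields a clean demonstration. Moreover, every successful rollout ends with the correct label.

The test of Appendix A.1 now turns a learner that uses $O(N^{d-1})$ demonstrations into a distinguisher with advantage $1/6-o(1)$. There are $2^{H-1}=2^{O(d)}$ experts, so we may take $d=\Theta(\log k)$. ∎

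### A.3 Proof of Lemma 1

Let $\pi=\pi[\hat m,\hat c]$. Consider a step of a rollout of $\pi$, with key $K$ before the step and $K^+$ after it. Call the step *faulty* in any of three cases:

- **Miss:** it is not a fork, and some expert in $J(K)$ disagrees with the action of $\pi$.
- **Phantom:** it is a fork and $J(K^+)=\emptyset$.
- **Overflow:** it is a fork, $J(K^+)\ne\emptyset$ and $|K^+|=t$.

Call a partial history $\xi=(z_1,\dots,z_{h-1},x_h)$ *sound* if its actions are those of $\pi$ and none of its first $h-1$ steps is faulty. At a sound history,
$$|K|<t\qquad\text{and}\qquad J(z_1,\dots,z_{h-1})=J(K)\ne\emptyset.\tag{3}$$
This follows by induction. A non-fork step that is not a miss changes neither set. A fork intersects both sets with $J(z_h)$, and if it is not faulty, the result is nonempty and the key stays shorter than $t$.

By the same induction, a rollout with no faulty step lies in $\mathcal T_{\rm sel}$. Let $p_M,p_P,p_O$ be the probabilities that a rollout has a first faulty step of each type. Then
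$$\mathrm{err}(\pi)\le p_M+p_P+p_O.\tag{4}$$

For a sound $\xi$, let $\mu(\xi)$ be the product of the environment's probabilities along $\xi$. This is the probability that a rollout of $\pi$ begins with $\xi$. The experts are deterministic, so (3) gives
$$D^*(\xi)=\mu(\xi)\,m(K),\qquad D^*(\xi,a)=\mu(\xi)\,m(K\circ(x_h,a)),\tag{5}$$
where the left sides are prefix probabilities. A demonstration that begins with $\xi$ is replayed through step $h$.

Among the sound histories whose current step is faulty, none is a prefix of another. Their $\mu$-values sum, by type, to $p_M$, $p_P$ and $p_O$. We now bound the three parts of the inner product for $\tau\sim D^*$.

**Surprise term.** Every pair of $K^*$ occurs in $\tau$, so $m(K^*)\ge\alpha$. The demonstrated action is outside $V$, so $\hat m(K^*)<\alpha/2$. At a sound history $\xi$ whose current step is a miss, (5) shows that the demonstration follows $\xi$ and then disagrees with $\pi$ with probability at least $\alpha\mu(\xi)$. So the surprise term contributes at least
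$$\alpha^2p_M/2.\tag{6}$$

**Fork terms.** Put $\Delta_i=m(K_i)-\hat m(K_i)$, so that $\Delta_0=0$. The fork terms contribute
$$\frac{\alpha^2}4\,\mathbb E\sum_{i\le I}2^{-i}\big(y_i\hat m(K_{i-1})-\hat m(K_i)\big)\Delta_i.$$
The forks that occur at sound histories form an initial segment $1,\dots,I'$.

Suppose $I'<I$. Then the demonstration agreed with $\pi$ through the first faulty step, and the replay continued. That step was not a phantom, because $J(K^+)$ contains the demonstrator. It was not an overflow, because the replay stops there. So it was a miss, and (5) gives $\Pr(I'<I)\le p_M$. The $i$-th summand has absolute value at most $2^{-i}$. Hence the forks after $I'$ contribute at least
$$-\alpha^2p_M/4.\tag{7}$$

Now condition on a sound history at which fork $i$ occurs. This history determines $K_{i-1}$ and $K_i$. By (5), $y_i$ has conditional mean $\theta=m(K_i)/m(K_{i-1})\in[0,1]$. The conditional mean of $(y_i\hat m(K_{i-1})-\hat m(K_i))\Delta_i$ is therefore
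$$(\Delta_i-\theta\Delta_{i-1})\Delta_i\ge\tfrac12\big(\Delta_i^2-\Delta_{i-1}^2\big).$$
Along each replay,
$$\sum_{i\le I'}2^{-i-1}\big(\Delta_i^2-\Delta_{i-1}^2\big)\ge\sum_{i\le I'}2^{-i-2}\Delta_i^2.$$
At a phantom we have $m(K_i)=0$ and $\hat m(K_i)\ge\alpha/2$, so $\Delta_i^2\ge\alpha^2/4$. By (5), the demonstration reaches a sound history whose current step is a phantom with probability at least $\alpha p_P$. Hence the first $I'$ forks contribute at least
$$\frac{\alpha^2}4\cdot2^{-t-2}\cdot\frac{\alpha^2}4\cdot\alpha p_P\ge\frac{\alpha^5p_P}{128k}.\tag{8}$$

**Count term.** Suppose the replay is full. The rule at forks gives $\langle G',\hat c\rangle\le0$. The sets $J(K_i)$ and $J(K_i')$ are disjoint subsets of $J(K_{i-1})$, so
$$c(K_i)-c(K_i')\ge2c(K_i)-c(K_{i-1}).$$
The demonstrator lies in $J(K_t)$, so $c(K_t)\ge1/k$. Telescoping gives
$$\langle G',c\rangle\ge c(K_t)-2^{-t}c(\emptyset)\ge\frac1k-\frac1{2^t}\ge\frac1{2k^2},$$
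where the last step uses $k+1\le2^t\le2k$. By (5), the replay is full with probability at least $\alpha p_O$. So this term contributes at least
$$\alpha p_O/(2k^2).\tag{9}$$

The sum of (6)–(9) is at least $\gamma(p_M+p_P+p_O)$, and (4) completes the proof. ∎

### A.4 Proof of Lemma 2

Notation in this subsection is local.

**Step 1: Reductions.** It suffices to construct real-valued predictions $R_r$ that satisfy the bound for rank-one tensors with $\pm1$ factors. Linearity extends the bound to their convex hull, which contains every rank-one tensor with factors in $[-1,1]^n$.

To obtain values in $[0,1]$, let $F_r$ be $R_r$ clipped to that interval. Pass on $g_r'=0$ if $R_r(e_r)>1$ and $g_r>0$, or if $R_r(e_r)<0$ and $g_r<0$. Otherwise pass on $g_r'=g_r$. For $U(e_r)\in[0,1]$, every case gives
$$g_r(U-F_r)(e_r)\le g_r'(U-R_r)(e_r).$$

**Step 2: A matrix predictor.** A *$d$-matching* is a $p\times p$ matrix
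$$L=\tfrac12\sum_{l}\theta_l\big(\mathbf e_{b_l}\mathbf e_{c_l}^\top+\mathbf e_{c_l}\mathbf e_{b_l}^\top\big)$$
with at most $d$ terms, $|\theta_l|\le1$, and all indices $b_l,c_l$ distinct. Then $\|L\|\le1/2$, and $L^2$ is diagonal with trace at most $d/2$.

Fix $\lambda\in(0,1]$ and suppose $d$-matchings $L_r$ arrive online. Maintain $\Theta=\lambda\sum_{r'<r}L_{r'}$, a vector $\beta$ that starts at zero, and $W=\exp(\Theta-\operatorname{Diag}\beta)$. Before each round, while some $W_{ii}>2$, increase $\beta_i$ by one. Call the resulting matrix $W_r$. We claim that for every $v\in\{\pm1\}^p$,
$$\sum_{r\le M}\big(v^\top L_rv-\langle W_r,L_r\rangle\big)\le\frac{p\ln p}{\lambda}+\lambda dM.\tag{10}$$

Let $\Psi=\operatorname{tr}W+\sum_i\beta_i$, which starts at $p$. We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$.

- An increment of $\beta_i$ changes $\Psi$ by at most $1-(1-1/e)W_{ii}<-1/4$.
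- Since $e^{\lambda L}\preceq I+\lambda L+\lambda^2L^2$, adding $\lambda L_r$ to $\Theta$ raises $\Psi$ by at most $\lambda\langle W_r,L_r\rangle+\lambda^2d$.

On the other hand, $\operatorname{tr}e^A\ge\exp(v^\top Av/p)\ge v^\top Av+p-p\ln p$, by the tangent to the exponential at $\ln p$. Taking $A=\Theta-\operatorname{Diag}\beta$ gives $\Psi\ge v^\top\Theta v+p-p\ln p$. This proves (10).

Averaging over $v$ gives $\Psi\ge p-p\ln p$, because $\operatorname{tr}\Theta=0$. Each round raises $\Psi$ by at most $3d$, so there are $O(p\ln p+dM)$ increments in total. Inverse-polynomial numerical precision suffices: an increment at $W_{ii}\ge1.9$ still lowers $\Psi$ by a constant, and prediction errors are absorbed by halving $\rho$.

**Step 3: Parameters and even order.** Set
$$\delta=\rho/8,\qquad B=\lceil\Lambda/\delta^2\rceil,\qquad M=\lceil4B^2n^{t/2}/\delta^2\rceil.$$
Here $\Lambda$ is a sufficiently large constant multiple of $t\ln n+\ln(1/\delta)$, so that $\Lambda\ge\ln(2M+2n^t)$. Thus $\Lambda$ bounds the logarithm of every dimension used below.

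If $t$ is even, split each index into two halves $(b,c)$, taken from disjoint copies of $[n]^{t/2}$. Then $U(b,c)=v_bv_c$ for a sign vector $v$ of dimension $p=2n^{t/2}$. Predict $(W_r)_{bc}$, and use the $1$-matching on $(b,c)$ with coefficient $g_r$. With $\lambda=\delta$, (10) bounds the regret by $2\delta M$.

**Step 4: Odd order.** Let $P=n^{(t-1)/2}$. Write each index as $(i,b,c)$, where $i\in[n]$ and $b,c$ range over disjoint sets of size $P$. Then $U(i,b,c)=x_iy_bz_c$ for sign vectors $x,y,z$. Call a round *heavy* if $(i,b)$ or $(i,c)$ has occurred in at least $B$ earlier rounds, and *light* otherwise.

*Heavy rounds.* At most $2M/B$ pairs ever occur $B$ times. Use one matrix predictor with a coordinate for each $b$, a coordinate for each $c$, and $\lfloor2M/B\rfloor$ spare coordinates. Assign a spare coordinate to a pair when it occurs for the $B$-th time.

If $(i,b)$ has a coordinate, treat the round as the matrix entry $((i,b),c)$. Otherwise treat it as $((i,c),b)$. A vector with values $y_b$, $z_c$, $x_iy_b$ and $x_iz_c$ on the corresponding coordinates reproduces $U$ on these rounds. With $d=1$ and $\lambda=\delta$, (10) bounds their regret by
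$$(2M/B+2P)\Lambda/\delta+\delta M\le4\delta M.$$

*Light rounds.* The *class* of a light round consists of $i$ and the numbers of earlier occurrences of $(i,b)$ and of $(i,c)$. There are at most $Q=nB^2$ classes, and $M\ge Q/\delta^2$. Within a class, the values of $b$ are distinct, and so are the values of $c$. Cut each class, in order of arrival, into buckets of size $d=\lceil M/Q\rceil\le2M/Q$. This gives at most $Q+M/d\le2Q$ buckets.

Use a second matrix predictor of dimension $2P^2$, indexed by the pairs $(b,b')$ and $(c,c')$. Take $\lambda=\delta^2/2$ and put $\kappa=Q/(\delta M)$. For a light index $(i,b,c)$, let $r'$ range over the earlier rounds in the bucket that it would join, and predict
$$R_r(i,b,c)=\kappa\sum_{r'}g_{r'}\,(W_r)_{(b,b_{r'}),(c,c_{r'})}.$$
Let $L_r$ be the matrix on these entries with coefficients $g_rg_{r'}$. It is a $d$-matching, because the $b_{r'}$ are distinct and the $c_{r'}$ are distinct. By construction, $g_rR_r(e_r)=\kappa\langle W_r,L_r\rangle$.

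Put $a_r=g_ry_{b_r}z_{c_r}$ and $v=(y\otimes y,\ z\otimes z)$, so that $v^\top L_rv=\sum_{r'}a_ra_{r'}$. On a bucket $\mathcal B$,
$$\sum_{r\in\mathcal B}g_rU(e_r)=x_i\sum_{r\in\mathcal B}a_r\le\frac1{2\kappa}+\frac\kappa2\Big(\sum_{r\in\mathcal B}a_r\Big)^2\le\frac1{2\kappa}+\frac{\kappa|\mathcal B|}2+\kappa\sum_{r\in\mathcal B}v^\top L_rv.$$
Summing over buckets and applying (10), the regret on light rounds is at most
$$\frac Q\kappa+\frac{\kappa M}2+\frac{2\kappa P^2\Lambda}\lambda+\kappa\lambda dM.$$
Each of the four terms is at most $\delta M$. The second uses $M\ge Q/\delta^2$, and the third uses $M^2\ge4QP^2\Lambda/\delta^4$.

The total regret is at most $8\delta M=\rho M$. Every prediction depends only on the queried index and on earlier rounds, as required. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

The random variable in Lemma 1 lies in $[-4,4]$ for every trajectory. Replacing $D^*$ by $D$ therefore lowers its mean by at most $8\eta$.

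The $r$-th demonstration is independent of $\hat m_r$ and $\hat c_r$. Given these tables and the demonstration, the pair $(K,g)$ sent to the first predictor satisfies
$$\mathbb E\big[g\,(m-\hat m_r)(K)\big]=\tfrac12\langle G,m-\hat m_r\rangle,$$
and likewise for the second predictor. Applying Lemma 2 with $U=m$ and with $U=c$ gives
$$\sum_{r=1}^M\Big(\gamma\,\mathbb E\,\mathrm{err}(\pi[\hat m_r,\hat c_r])-8\eta\Big)\le4\rho M.$$
Hence
$$\mathbb E\,\mathrm{err}(\hat\pi)\le\frac{4\rho+8\eta}\gamma=\varepsilon+\frac{1024k^2\eta}{\alpha^5}.$$
The sample bound follows from Lemma 2 and $(N+1)^{t/2}\le\sqrt{2k}\,N^{t/2}$. Each replay evaluates $O(H|\mathcal A|)$ table entries, which gives the time bound.

With unlimited computation, replace Lemma 2 by exponential weights over the tensors $u^{\otimes t}$ with $u\in\{0,1\}^{N+1}$. Their convex hull contains $m$ and $c$, and the regret is $O(\sqrt{NM})$. So $M=O(N/\rho^2)$ suffices. This proves Theorem 3.

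For Corollary 1, set
$$\alpha_0=1/k,\qquad\alpha_{i+1}=\frac{\varepsilon\alpha_i^5}{1024k^3},\qquad L=\lceil k/\varepsilon\rceil,\qquad\eta_0=k\alpha_L.$$
Run Algorithm 2 with $\alpha=\alpha_i$, where $i$ is uniform in $\{0,\dots,L-1\}$. With probability at least $1-\varepsilon$, no weight lies in $[\alpha_{i+1},\alpha_i)$.

In that case, discard the experts of weight below $\alpha_i$ for the analysis, and renormalize. At least one expert remains, and the remaining mixture is within total variation $\eta+k\alpha_{i+1}\le2k\alpha_{i+1}$ of $D$. Theorem 3 bounds the expected error with respect to the remaining experts, and hence with respect to all experts, by $3\varepsilon$. The overall expected error is at most $4\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

### A.6 Proof of Theorem 4

**Environment.** Let $H=q=3\ell+1$. The states are $[n]$ and an absorbing sink, so $N=O(n)$. The first state is uniform in $[n]$. From a state in $[n]$, action $0$ (*stay*) leads to a fresh uniform state in $[n]$, and action $1$ (*leave*) leads to the sink. All experts play $0$ at the sink. Write $u_h=\sigma(h,s_h)$, and divide the first $3\ell$ steps into $\ell$ blocks of three.

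**Experts.** We describe a random deterministic Markov policy, all of whose random choices are made before the episode. It starts *active*, with sign $+1$. For each block, an active expert makes one of the following choices.

- With probability $1/17$, it stays at all three steps, flips its sign and remains active.
- With probability $2/17$ for each $b\in\{0,1\}^3$, it stays at a step exactly when $u_h$ equals the corresponding bit of $b$. If $b$ has even parity, it remains active with the same sign. Otherwise it becomes *neutral* after the block.

In later blocks, a neutral expert ignores the states. It leaves at the three steps of each block with conditional probabilities $8/17$, $4/9$ and $2/5$. Its actions after its leaving time are all $0$. If it never leaves, it draws a uniform sign.

At step $H$, an expert with sign $\varsigma$ plays the action $a_H$ with $(-1)^{a_H}=\varsigma(-1)^{u_H}$.

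An expert that becomes neutral in block $i$ has $3(\ell-i)+2$ possible continuations. So the number of experts is at most
$$5^\ell+\sum_{i=1}^\ell4\cdot5^{i-1}\big(3(\ell-i)+2\big)\le\tfrac{15}4\cdot5^\ell<k.$$
Their weights depend only on $\ell$.

**The demonstration law.** Draw $s_1,\dots,s_H$ in advance and condition on them. An expert that enters a block stays through its first one, two and three steps with probabilities $9/17$, $5/17$ and $3/17$. This holds whether it is active or neutral, and for every value of the bits $u_h$. So the leaving time has a known law that does not depend on $s$ or $\sigma$. In particular, the event $E$ of reaching step $H$ outside the sink has probability $(3/17)^\ell$.

Let $S_i$ be the expectation of the sign times the indicator that, after block $i$, the expert is active and has not left. Let $\chi_i=\prod_{h\in\text{block }i}(-1)^{u_h}$. Then $S_0=1$ and
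$$S_i=S_{i-1}\Big(-\frac1{17}+\frac2{17}\mathbb 1\{\chi_i=1\}\Big)=\frac{\chi_i}{17}S_{i-1}.$$
Neutral experts have signs of mean zero, so
$$\mathbb E_{D^*}\big[\mathbb 1_E\,(-1)^{a_H}\mid s\big]=17^{-\ell}(-1)^{f(s)}.\tag{11}$$
Thus, given $E$ and $s$, the last action is $f(s)\oplus\mathrm{Ber}(\nu)$ with $\nu=(1-3^{-\ell})/2$.

**Reduction.** An LPN sample $(s,y)$ with noise $\nu$ yields an exact draw from $D^*$. Sample the leaving time from its known law, and follow the states of $s$ until that time. If there is no leaving time, use $y$ as the last action.

Train the supposed learner on these draws. On a fresh sample $(s,y)$, run $\hat\pi$ with the states of $s$ until it leaves, and set
$$Y=\mathbb 1_E\,(-1)^{a_H\oplus y}.$$
With uniform labels, $\mathbb EY=0$.

With LPN labels, $\mathbb EY=3^{-\ell}\,\mathbb E\,\varphi(\tau)$, where $\tau\sim d^{\hat\pi}$ and $\varphi(\tau)=\mathbb 1_E\,(-1)^{a_H\oplus f(s)}\in[-1,1]$. By (11), $\varphi$ has mean $17^{-\ell}$ under $D^*$. Therefore
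$$\mathbb EY\ge3^{-\ell}\big(17^{-\ell}-2\,\mathbb E\,\mathrm{TV}(d^{\hat\pi},D^*)\big)\ge\tfrac12\cdot51^{-\ell}.$$
Accepting with probability $(1+Y)/2$ gives a constant advantage, which contradicts Assumption 1. ∎
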